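\documentclass{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\PP}{\mathbb P_\sigma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sm}{\smallsetminus}

\begin{document}

\begin{frontmatter}

\title{Anomalous gene trees omit a short edge: sharp thresholds for any number of taxa}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the multispecies coalescent, a rooted gene tree topology can be more probable than the one matching the species tree. Such anomalous gene trees are associated with short edges. The lengths at which they appear increase from four taxa to five, however, which raises the question of whether any fixed length is safe on large trees.

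We determine constants $\theta_k$ such that, on any binary species tree, every anomalous gene tree omits a species tree clade of some size $k$ whose edge has length at most $\theta_k$. For each $k\ge3$ the constant is best possible. The constants increase from the known value $\theta_3\approx0.265$ to a finite limit $\theta=0.9098\ldots$ coalescent units. Thus a binary species tree of any size whose internal edges all have length at least $0.91$ has no anomalous gene trees.

With no assumption on the other edges, we also show that a clade whose edge has length at least $5/4$ is on every most probable gene tree, and that one whose edge has length at least $\theta$ is on the greedy consensus tree. These two bounds are not claimed to be optimal. Finally, greedy consensus can be misleading on a species tree with no anomalous gene trees, which answers a question of Allman, Degnan and Rhodes.
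\end{abstract}

\end{frontmatter}

\section{Introduction}

Because of incomplete lineage sorting, the trees relating genes sampled from a set of species vary from locus to locus. The multispecies coalescent model \cite{RY} describes this variation in terms of a species tree with edge lengths in coalescent units. A basic question about the model is when the most common features of gene trees are features of the species tree.

For clades, Allman, Degnan and Rhodes \cite{ADR11} gave an answer that does not depend on the number of taxa: a set that is a gene tree clade with probability above $1/3$ is a species tree clade. Below that value, a false clade can be more probable than a true one, and greedy consensus can be misled \cite{DDBR}. Here we approach the question from the other side. How long must an edge of the species tree be for the most probable gene trees, and the most probable clades, to respect it?

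For whole gene trees, this is a question about the extent of the \emph{anomaly zone}. Degnan and Rosenberg \cite{DR06} discovered that every species tree topology on five or more taxa has edge lengths for which some gene tree is more probable than the matching one. On four taxa, this requires the deeper internal edge to be shorter than about $0.265$, and the shorter of the two internal edges to be shorter than about $0.157$. Rosenberg and Tao \cite{RT} analyzed all five-taxon trees, and found that the second number rises to about $0.193$.

For larger trees, it is known which pairs of short edges can be used to produce anomalies \cite{R13}, and that a caterpillar gene tree is never anomalous \cite{DRh}. Computations on up to eight taxa show anomalies becoming more frequent as taxa are added \cite{KRD}. Empirical studies of large trees have applied the four-taxon boundary to pairs of consecutive edges \cite{LML}. To our knowledge, no fixed edge length has been shown to exclude anomalies on trees of all sizes. One obstacle is that on a large tree with edges of bounded length even the matching gene tree is typically very improbable, so one cannot argue that it carries most of the probability.

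\medskip

In Sections \ref{sec:edge} and \ref{sec:sharp} we find the exact analog of the constant $0.265$ for clades of every size. On a binary species tree, if each species clade missing from a non-matching gene tree has an edge longer than $\theta_k$, where $k$ is the size of that clade, then the gene tree is less probable than the matching one. For each $k\ge 3$, no smaller number has this property. The $\theta_k$ increase to $\theta=0.9098\ldots$, where $X=e^{-\theta}$ solves
\[
1-3X+\tfrac{10}{3}X^3-\tfrac73X^6+\tfrac95X^{10}-\cdots=0 .
\]
It follows that the sequence $0.157, 0.193,\dots$ begun in \cite{DR06,RT} is bounded. It also follows that the four-taxon constant is a poor guide to large trees, since an edge more than three times as long can be the only edge that an anomalous gene tree gets wrong.

Large species trees usually have some very short edges, so one also wants a guarantee for a single edge that assumes nothing about the others. In Section \ref{sec:local} we show that a clade whose edge has length at least $5/4$ is on every most probable gene tree. In Section \ref{sec:greedy} we prove the corresponding statement for greedy consensus, with the bound $\theta$. We also show that the region where greedy consensus is misleading need not lie inside the anomaly zone, settling a question left open in \cite{ADR18}.

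\medskip

Our proofs compare a gene tree with a local rearrangement of it, without computing the probability of either. As in \cite{ADR11}, we condition on the lineages present at a node and use their exchangeability above it. As in \cite{DR06}, the advantage a discordant tree may have is that its coalescences can occur in more orders. (When the order is recorded, some most probable ranked gene tree always has the matching unranked topology \cite{DMN}.) We show that every discordant tree has a place where this advantage is at most a factor $i-1$, with $i$ the number of relevant lineages leaving one edge. We then show that conditioning on the rest of the gene tree can only favor small values of $i$. Together these facts remove the dependence on the number of taxa.

\section{Definitions}\label{sec:defs}

A \emph{species tree} $\sigma=(\psi,\lambda)$ on a finite taxon set $\cX$ is a rooted binary tree $\psi$ with leaves labelled by $\cX$, together with a finite, non-negative length for each internal edge. An edge of infinite length lies above the root. One gene lineage starts at each leaf, and we give it the name of its taxon. Moving toward the root, each pair of lineages on the same edge coalesces at rate 1.

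The outcome of this process, including the edge and time of each coalescence, is a \emph{genealogy}. Its rooted, unranked topology is a \emph{gene tree}. We write $\PP(T)$ for the probability of the gene tree $T$, which is always positive, and $T|_\cY$ for the tree that $T$ displays on $\cY\subseteq\cX$.

A \emph{clade} on a tree is the set of leaves below one of its nodes, and $\cH(T)$ is the set of clades on $T$. Singletons and $\cX$ are \emph{trivial} clades. For a non-trivial $\cA\in\cH(\psi)$, the \emph{edge of $\cA$} is the edge directly above its node, and $\lambda_\cA$ is the length of that edge. Two sets are \emph{compatible} if they are disjoint or nested. The probability that $\cC$ is a clade on the gene tree is denoted $\PP(\cC)$.

\begin{defn}
A gene tree $T$ \emph{omits} the clades in $\cH(\psi)\sm\cH(T)$. It is \emph{anomalous} if $\PP(T)>\PP(\psi)$.
\end{defn}

The number of sequences of pairwise coalescences reducing $k$ lineages to one is
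\[
R_k=\prod_{i=2}^k\binom i2,\qquad R_1=1 .
\]
Let $g_{k,i}(t)$ be the probability that $k$ lineages in one population have exactly $i$ ancestors after time $t$. For $t>0$, these converge as $k\to\infty$ to positive numbers $g_{\infty,i}(t)$ with sum 1. The standard formula for them \cite{Tav} is recalled in the Appendix.

\smallskip

To change one part of a gene tree while keeping the rest, we condition on the genealogy of the taxa that are not moved.

\begin{defn}
Fix $\cY\subseteq\cX$, and let $G$ be the genealogy induced on $\cX\sm\cY$. A lineage is \emph{free} if all its descendants are in $\cY$. A free lineage is \emph{absorbed} when it coalesces with a lineage of $G$.
\end{defn}

The following description is standard.

\begin{lem}\label{lem:free}
Conditional on $G$, the free lineages form a Markov process. Each pair of free lineages on the same edge coalesces at rate 1, and each free lineage is absorbed at rate 1 by each lineage of $G$ present with it.
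\end{lem}

\begin{proof}
Suppose there are $z$ free lineages and $b$ lineages of $G$ at a given point of the species tree. The density of the full genealogy is $\exp\left(-\int\binom{z+b}2\right)$, where the integral runs over all edges. The genealogy $G$ itself follows the multispecies coalescent, and has density $\exp\left(-\int\binom b2\right)$. The quotient is $\exp\left(-\int\left[\binom z2+zb\right]\right)$, which is the density of the process described.
\end{proof}

In this process, free lineages at the same point are exchangeable, and ignoring one of them leaves a process of the same kind.

\section{Lineages on a single edge}\label{sec:edge}

Suppose $N$ free lineages enter an edge, and $G$ has $b(u)\ge0$ lineages at time $u$ along it. Let $m_i(u)$ be the conditional probability that at time $u$ there are $i$ free lineages and none has been absorbed. Then $m_i=0$ for $i>N$, and
\begin{equation}\label{eq:forward}
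m_i'=\binom{i+1}2m_{i+1}-\left(\binom i2+ib\right)m_i .
\end{equation}
If $b=0$, then $m_i=g_{N,i}$. By exchangeability, the probability that a specified sequence of $N-i$ coalescences has occurred by time $u$, and nothing else has happened to the free lineages, is
\begin{equation}\label{eq:oneseq}
m_i(u)\,R_i/R_N .
\end{equation}

The odds in favor of a single lineage are lowest when many lineages enter, the edge is short, and $G$ is absent.

\begin{lem}\label{lem:compare}
If $N\le k<\infty$ and $0<t\le s$, then for $2\le i\le k$,
\[
\frac{m_i(s)}{m_1(s)}\le\frac{g_{k,i}(t)}{g_{k,1}(t)},
\]
with strict inequality if $N<k$ or $t<s$. The weak inequality also holds for $k=\infty$.
\end{lem}

\begin{proof}
For $1\le i\le N$ and positive times, let $r_i=\binom{i+1}2m_{i+1}/m_i$, so that $r_N=0$. For $i<N$, Eq.~\eqref{eq:forward} gives
\[
m_i(v)=\binom{i+1}2\int_0^v m_{i+1}(u)\exp\left(-\int_u^v\left[\binom i2+ib\right]\right)du
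\]
and $(\log m_{i+1})'=r_{i+1}-\binom{i+1}2-(i+1)b$. Using the second equation to express $m_{i+1}(u)/m_{i+1}(v)$ in the first, we obtain
\begin{equation}\label{eq:ratio}
\frac1{r_i(v)}=\int_0^v\exp\left(\int_u^v\left[\,i+b-r_{i+1}\right]\right)du .
\end{equation}

Let $r_i^\circ$ be the same ratios for $k$ entering lineages and $b=0$, and put $\delta=s-t$. We claim that $r_i(v+\delta)\le r_i^\circ(v)$ for $0<v\le t$ and $i\le N$. This is clear for $i=N$, where the inequality is strict if $N<k$. Assume it for $i+1$. In Eq.~\eqref{eq:ratio} for $1/r_i(v+\delta)$, discard the range $u<\delta$, replace $b$ by 0, and replace $r_{i+1}$ by its upper bound. None of these steps increases the integral, and the result is $1/r_i^\circ(v)$. The inequality is strict if $\delta>0$ or if it was strict for $i+1$.

Multiplying the inequalities for $r_1,\dots,r_{i-1}$ proves the lemma for $i\le N$, and for $i>N$ its left side is zero. Finally, let $k\to\infty$.
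\end{proof}

The thresholds are the zeros of the functions
\[
F_k(t)=\sum_{i\ge1}\frac{i-2}{\binom{i+1}2}\;g_{k,i}(t).
\]

\begin{prop}\label{prop:theta}
For $3\le k\le\infty$, the function $F_k$ has a unique positive zero $\theta_k$, and is positive before it and negative after it. The numbers $\theta_3<\theta_4<\cdots$ converge to $\theta:=\theta_\infty=0.9098\ldots$.

Furthermore, put $\theta_2=0$. If $2\le k<\infty$, $N\le k$ and $s>\theta_k$, then
\begin{equation}\label{eq:negative}
\sum_{i\ge1}\frac{i-2}{\binom{i+1}2}\;m_i(s)<0 .
\end{equation}
\end{prop}

\begin{proof}
We have
\begin{equation}\label{eq:Fratio}
\frac{F_k(t)}{g_{k,1}(t)}=-1+\sum_{i\ge3}\frac{i-2}{\binom{i+1}2}\,\frac{g_{k,i}(t)}{g_{k,1}(t)} .
\end{equation}
For finite $k\ge3$, Lemma \ref{lem:compare} with $b=0$ shows that this is strictly decreasing in $t$ and strictly increasing in $k$. Since $F_k(0)>0$ and $F_k(t)\to-1$ as $t\to\infty$, the claims about $\theta_k$ for finite $k$ follow.

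As $k\to\infty$, the function \eqref{eq:Fratio} converges to $F_\infty/g_{\infty,1}$, which is therefore non-increasing. The formulas in the Appendix show that it is analytic for $t>0$ and changes sign between $0.9098$ and $0.9899$, and in fact before $0.9099$. Hence it has a single zero $\theta$, and $\theta_k\to\theta$.

By Lemma \ref{lem:compare}, the sum in \eqref{eq:negative} divided by $m_1(s)$ is at most $F_k(s)/g_{k,1}(s)$. This is negative for $s>\theta_k$, including when $k=2$.
\end{proof}

Some values are given in Table \ref{T:theta}. The equation $F_3=0$ reduces to $2X^3-9X+6=0$ with $X=e^{-t}$, and gives the four-taxon constant of \cite{DR06}.

\begin{table}[ht]
\caption{The thresholds $\theta_k$ in coalescent units, rounded to three decimals.}\label{T:theta}
\begin{center}
\begin{tabular}{c|cccccccc}
\hline
$k$&2&3&4&5&6&10&20&$\infty$\\
$\theta_k$&0&0.265&0.418&0.514&0.579&0.710&0.810&0.910\\
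\hline
\end{tabular}
\end{center}
\end{table}

\section{Anomalous gene trees omit a short edge}\label{sec:sharp}

\begin{thm}\label{thm:sharp}
Let $\sigma=(\psi,\lambda)$ be a binary species tree, and $T\ne\psi$ a gene tree. If $\lambda_\cA>\theta_{|\cA|}$ for every clade $\cA$ that $T$ omits, then $\PP(T)<\PP(\psi)$.

Furthermore, for $k\ge3$ the number $\theta_k$ cannot be lowered. For all $n>k$ and $0<t<\theta_k$, there is an $n$-taxon binary species tree with positive edge lengths that has an anomalous gene tree omitting exactly one clade, of size $k$ and with edge length $t$.
\end{thm}

Nothing is assumed about the edges of the clades that $T$ displays. The proof rests on two rearrangements.

\begin{lem}\label{lem:moves}
Let $\cA$ and $\cB$ be the clades at the two children of a node $v$ of $\psi$, with $|\cA|\ge2$ and $\lambda_\cA>\theta_{|\cA|}$. Suppose $T'$ is obtained from a gene tree $T$ by changing the subtree below one node in one of the following ways:
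\begin{align*}
\text{\rm(I)}&& ((U_1,V),U_2)&\ \longrightarrow\ ((U_1,U_2),V),\\
\text{\rm(II)}&& ((U_1,V_1),(U_2,V_2))&\ \longrightarrow\ ((U_1,U_2),(V_1,V_2)).
\end{align*}
Here $U_1,U_2$ are trees with leaves in $\cA$, and $V,V_1,V_2$ are trees with leaves in $\cB$. Then $\PP(T)<\PP(T')$.
\end{lem}

\begin{proof}
Let $\cC$ be the leaf set of the subtree, and put $\cU=\cC\cap\cA$ and $\cV=\cC\cap\cB$. The trees $T$ and $T'$ agree on each of $\cU$, $\cV$ and $\cX\sm\cC$. Apply Lemma \ref{lem:free} with $\cY=\cC$. For either tree to occur, $G$ must have topology $T|_{\cX\sm\cC}$, the free lineages must coalesce to one before any is absorbed, and this last lineage must be absorbed on a specified edge of $G$. That edge is the same for both trees. (If $\cC=\cX$, there is no absorption to consider.)

Condition on $G$, on the history of $\cU$ below the edge of $\cA$, and on the history of $\cV$ below $v$. We may assume that $G$ has the required topology, that there has been no absorption, and that the coalescences so far agree with $T|_\cU$ and $T|_\cV$. Otherwise both trees have conditional probability zero. Let $N\le|\cA|$ be the number of free lineages entering the edge of $\cA$, and $j\ge1$ the number of lineages of $\cV$ reaching $v$.

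We partition the outcomes giving $T$ or $T'$ according to the order $\rho$ in which the remaining $N-1$ nodes of $T|_\cU$ are formed, and the order $\rho'$ in which the remaining $j-1$ nodes of $T|_\cV$ are formed. Fix $\rho$ and $\rho'$.

Suppose $i$ lineages of $\cU$ reach $v$. Let $n_i$ and $n_i'$ count the sequences of coalescences of the $i+j$ free lineages at $v$ that respect $\rho,\rho'$ and produce $T|_\cC$ and $T'|_\cC$, respectively. For $T'$, we interleave two lists of lengths $i-1$ and $j-1$, and then form the root. Thus
\[
n_i'=\binom{i+j-2}{i-1}.
\]
We claim that
\begin{equation}\label{eq:count}
n_i\le(i-1)\,n_i' .
\end{equation}
If $i=1$, or if $j=1$ in case (II), then $n_i=0$. Otherwise, the root of $T|_\cC$ is formed last, and the other $i+j-2$ coalescences can be divided into three lists, each with a forced order. The first list consists of the $i-2$ remaining nodes of $U_1$ and $U_2$.

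In case (I), the second list consists of the $j-1$ remaining nodes of $V$, and the third is the single node $(U_1,V)$. In case (II), the second list begins with the $j-2$ remaining nodes of $V_1$ and $V_2$. It ends with whichever of the nodes $(U_1,V_1)$, $(U_2,V_2)$ is ancestral to the last of these (either one, if $j=2$). The other of those two nodes is the third list. In both cases the number of interleavings is
\[
\frac{(i+j-2)!}{(i-2)!\,(j-1)!\,1!}=(i-1)\,n_i',
\]
which proves \eqref{eq:count}.

Let $\phi_\ell$ be the probability, given $G$, that $\ell$ free lineages at $v$ coalesce to one without absorption, and that this lineage is then absorbed on the specified edge. If this happens for $\ell+1$ lineages, it happens for any $\ell$ of them, so $\phi_{\ell+1}\le\phi_\ell$. By exchangeability, each sequence of coalescences accounts for $\phi_\ell/R_\ell$ of this probability. Using \eqref{eq:oneseq} and \eqref{eq:count}, the contribution of $\rho,\rho'$ to the conditional probability of $T$, minus their contribution to that of $T'$, is at most
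\begin{equation}\label{eq:diff}
\frac1{R_N}\sum_{i\ge1}(i-2)\,m_i(\lambda_\cA)\,a_i\,\phi_{i+j},
\qquad\text{where } a_i=\frac{R_i\,n_i'}{R_{i+j}} .
\end{equation}

Now
\[
\frac{a_{i+1}}{a_i}=\frac{(i+1)(i+j-1)}{(i+j)(i+j+1)}\le\frac i{i+2},
\]
because equality holds for $j=1$, and $(\ell-1)/(\ell(\ell+1))$ is non-increasing on the integers $\ell\ge2$. Hence $a_i\le a_1/\binom{i+1}2$. The only negative term of \eqref{eq:diff} is the one with $i=1$, so \eqref{eq:diff} is at most
\[
\frac{a_1\phi_{1+j}}{R_N}\sum_{i\ge1}\frac{i-2}{\binom{i+1}2}\;m_i(\lambda_\cA).
\]
By Proposition \ref{prop:theta}, this is never positive, and it is negative when $\phi_{1+j}>0$. The latter holds whenever $T'$ has positive conditional probability. Since $\PP(T')>0$, summing over $\rho,\rho'$ and averaging over the conditioning gives $\PP(T)<\PP(T')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
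Choose a minimal clade $\cC$ on $T$ with $T|_\cC\ne\psi|_\cC$, and let $\cC_1,\cC_2$ be its children on $T$. Let $v$ be the most recent common ancestor of $\cC$ on $\psi$, and $\cA,\cB$ the clades at the children of $v$. Both $\cA$ and $\cB$ meet $\cC$.

By minimality, $T$ and $\psi$ agree on $\cC_1$ and on $\cC_2$. So if one of these sets meets both $\cA$ and $\cB$, its two children on $T$ are its intersections with $\cA$ and $\cB$. At least one of them does meet both. Otherwise $\{\cC_1,\cC_2\}=\{\cC\cap\cA,\cC\cap\cB\}$, and then $T|_\cC=\psi|_\cC$. After exchanging the names $\cA$ and $\cB$ if necessary, $T|_\cC$ therefore has the form on the left of (I) or (II). Let $T'$ be the result of that rearrangement.

The only clades lost in passing to $T'$ are the leaf set of $(U_1,V)$ in case (I), and those of $(U_1,V_1)$ and $(U_2,V_2)$ in case (II). Each of these is incompatible with $\cA$. Hence $T$ omits $\cA$, so that $\lambda_\cA>\theta_{|\cA|}$, and Lemma \ref{lem:moves} gives $\PP(T)<\PP(T')$. Moreover, none of the lost clades is on $\psi$, so every clade omitted by $T'$ is omitted by $T$.

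If $T'\ne\psi$, we may thus repeat the argument. The probability increases at each step, so the process ends, and it can end only at $\psi$. This proves the first claim.

\smallskip

For the second claim, first let $n=k+1$. Take any binary tree $L$ on $k-1$ taxa and two further taxa $c,d$, and put
\[
\psi=((L,c),d),\qquad T=(L,(c,d)).
\]
The only clade $T$ omits is the leaf set $\cA$ of $(L,c)$. Set $\lambda_\cA=t$, and for the moment give all other internal edges length 0. Then $k$ lineages enter the edge of $\cA$, and $\psi$ arises from $T$ by rearrangement (I). In the proof of Lemma \ref{lem:moves} we now have $m_i=g_{k,i}$, $j=1$, $\phi_\ell=1$, $n_i'=1$ and $n_i=i-1$. If $h$ is the number of orders in which the nodes of $(L,c)$ can be formed, it follows that
\[
\PP(T)-\PP(\psi)=\frac h{R_k}\,F_k(t)>0 .
\]
By continuity, this remains true when the zero lengths are made small and positive.

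For $n>k+1$, make this tree a subtree of any binary species tree on $n$ taxa, and extend $T$ to agree with the larger tree elsewhere. As the length of the edge above the subtree tends to infinity, $\PP(T)/\PP(\psi)$ tends to its value on $k+1$ taxa, which exceeds 1.
\end{proof}

\begin{cor}\label{cor:uniform}
If every internal edge of a binary species tree on $n\ge3$ taxa is longer than $\theta_{n-1}$, then the matching gene tree is the unique most probable gene tree. In particular, this holds for all $n$ if every internal edge has length at least $0.91$.
\end{cor}

On such species trees, choosing the most frequent topology among independent gene trees is a statistically consistent method of inference.

\section{Long edges are on every most probable gene tree}\label{sec:local}

Theorem \ref{thm:sharp} says nothing about a gene tree that omits both short and long edges. It leaves open the possibility that many short edges could together cause the most probable gene tree to omit a long one. We now exclude this, at the cost of a larger constant.

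\begin{thm}\label{thm:local}
Let $\cA$ be a non-trivial clade on $\psi$ with $\lambda_\cA\ge5/4$, the other edge lengths being arbitrary. If $T$ omits $\cA$, then there is a gene tree $T'$ with $\PP(T')>\PP(T)$ that displays $\cA$ and every species tree clade displayed by $T$.
\end{thm}

The new difficulty is that the taxa separating the members of $\cA$ on $T$ may join their population at many different times. We can no longer simply count orders of coalescence, and instead compare first-step equations.

\begin{proof}
\emph{The rearrangements.} Choose a minimal clade $\cC$ on $T$ such that $\cU=\cC\cap\cA$ is non-empty and is not a clade on $T$. Let $\cC_1,\cC_2$ be its children. By minimality, $\cU_1=\cC_1\cap\cA$ and $\cU_2=\cC_2\cap\cA$ are non-empty clades on $T$. They cannot equal $\cC_1$ and $\cC_2$ simultaneously, so we may assume $\cU_2\ne\cC_2$.

Let $T_D$ be obtained from $T$ by pruning the subtree on $\cU_2$ and regrafting it as the sibling of $\cU_1$. Define $T_E$ in the same way with the indices exchanged. A clade lost in either move strictly contains some $\cU_i$ and lies within $\cC_i$. It is therefore incompatible with $\cA$, and is not on $\psi$. So it is enough to show
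\begin{equation}\label{eq:goal}
\PP(T)<\max\{\PP(T_D),\PP(T_E)\},
\end{equation}
since we can then repeat the step, with increasing probabilities, until $\cA$ is a clade.

\smallskip

\emph{Conditioning.} Apply Lemma \ref{lem:free} with $\cY=\cU$. Condition on $G$ and on the history of $\cU$ below the edge of $\cA$. As before, we may assume that $G$ has topology $T|_{\cX\sm\cU}$, that no absorption has occurred, and that the coalescences so far agree with $T|_\cU$. Let $N$ free lineages enter the edge, and fix the order $\rho$ in which the remaining nodes of $T|_\cU$ are formed.

Let $\cD$ and $\cE$ be the sibling clades of $\cU_1$ and $\cU_2$ on $T$, with any members of $\cU$ removed. These are non-empty clades of $G$, disjoint from $\cA$. We say that a lineage is absorbed \emph{on $\cD$} if it is absorbed by the lineage of $G$ whose descendant set in $G$ is exactly $\cD$, and similarly for $\cE$.

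The tree $T_D$ occurs when the free lineages form $T|_\cU$ and the resulting lineage is absorbed on $\cD$. The same holds for $T_E$ and $\cE$. For $T$ to occur, the sets $\cU_1$ and $\cU_2$ must each coalesce to a single lineage, and these two must be absorbed separately, on $\cD$ and on $\cE$. If $\cU_1=\cC_1$, the absorption on $\cE$ must come first.

Measure time $s\ge0$ along the path that starts at the top of the edge of $\cA$ and continues through the root. Since $\cD$ and $\cE$ are disjoint from $\cA$, these absorptions can only occur on this path. Let $b(s)$ be the number of lineages of $G$ on the path. The sister clade of $\cA$ ensures that $b\ge1$. Let $\chi_D(s)$ and $\chi_E(s)$ indicate the presence on the path of the lineages of $G$ with descendant sets $\cD$ and $\cE$.

\smallskip

\emph{First-step equations.} For a bounded function $f$, define
\[
(K_zf)(s)=\int_s^\infty f(u)\exp\left(-\int_s^u\left[\binom z2+zb\right]\right)du .
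\]
These operators preserve inequalities, and $K_z\left(\binom z2+zb\right)=1$. Also, $K_zf$ is the unique bounded solution $y$ of $-y'+\left(\binom z2+zb\right)y=f$. This gives
\begin{equation}\label{eq:resolvent}
K_1f=K_z\left(f+\left[\binom z2+(z-1)b\right]K_1f\right).
\end{equation}

Let $D_z(s)$ be the probability that $z$ free lineages at time $s$ coalesce to one without absorption, and that this lineage is then absorbed on $\cD$. Define $E_z$ likewise. Conditioning on the first event,
\begin{equation}\label{eq:D}
D_1=K_1\chi_D,\qquad D_z=\binom z2K_zD_{z-1}\quad(z\ge2).
\end{equation}
Since $b\ge1$, Eq.~\eqref{eq:resolvent} implies $\binom z2K_zD_1\le\frac z{z+2}D_1$. By induction,
\begin{equation}\label{eq:eta}
D_z\le\eta_zD_1,\qquad\text{where }\eta_z=\frac6{(z+1)(z+2)} .
\end{equation}
The same statements hold for $E_z$.

Say the process is in \emph{state $z$} if the first $N-z$ coalescences of $\rho$ have occurred and nothing has been absorbed. From state $z$ at time $s$, the probability of completing $T_D$ in the order $\rho$ is $D_z(s)/R_z$. Write the corresponding probability for $T$ as $P_z(s)/R_z$, so that $P_1=0$.

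On the way from state $z\ge2$ to $T$, the first event is either the next coalescence of $\rho$, or the absorption of a lineage carrying all of $\cU_1$ or all of $\cU_2$. After such an absorption, the other $z-1$ lineages must coalesce in a prescribed order and be absorbed on the other target. When $z\ge3$, at most one of $\cU_1,\cU_2$ has become a single lineage. Therefore
\begin{equation}\label{eq:P}
P_z\le\binom z2K_z\left(P_{z-1}+S_{z-1}\right)\qquad(z\ge2),
\end{equation}
where
\[
S_1=\chi_ED_1+\chi_DE_1,\qquad S_z=\max\{\chi_ED_z,\ \chi_DE_z\}\quad(z\ge2).
\]
If $\cU_1=\cC_1$, we may instead take $S_z=\chi_ED_z$ for all $z$.

\smallskip

\emph{Comparison.} Put $Q_z=D_z$ if $\cU_1=\cC_1$, and $Q_z=(D_z+E_z)/2$ otherwise. We claim that
\begin{equation}\label{eq:claim}
P_2-Q_2\le\tfrac14Q_1,\qquad P_3-Q_3\le\tfrac12Q_1,\qquad P_z-Q_z\le Q_1\quad(z\ge4).
\end{equation}

If $\cU_1=\cC_1$, then $S_z\le Q_z$, and \eqref{eq:D} and \eqref{eq:P} give $P_z\le(z-1)Q_z$ by induction. Thus $P_z-Q_z\le(z-2)\eta_zQ_1$ for $z\ge2$, which implies \eqref{eq:claim}.

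Now suppose $\cU_1\ne\cC_1$. Then $S_z\le2Q_z$, and the same induction gives $P_z\le2(z-1)Q_z$. For $z\ge4$ it follows that $P_z-Q_z\le(2z-3)\eta_zQ_1\le Q_1$, since the inequality $(2z-3)\eta_z\le1$ is equivalent to $(z-4)(z-5)\ge0$.

For $z=2,3$ we use the fact that $\cD\subset\cC_1$ and $\cE\subset\cC_2$ are now disjoint. Suppose $\chi_E(s)=1$. From time $s$ on, a lineage ancestral to $\cE$ is on the path, and it is not the lineage with descendant set $\cD$. So $\chi_D\le b/2$ on $[s,\infty)$. On that interval we then have $D_1\le K_1(b/2)=1/2$ and $D_2\le K_2(1/2)\le1/6$. Together with $D_2\le D_1/2\le Q_1$, this shows that at all times
\[
\chi_ED_1\le\tfrac18\chi_E+\tfrac34D_1,\qquad 3\chi_ED_2\le\tfrac14\chi_E+\tfrac32Q_1 .
\]
The same holds with $D$ and $E$ exchanged. Writing $\chi=(\chi_D+\chi_E)/2$, so that $Q_1=K_1\chi$, we conclude that
\[
S_1\le\tfrac14\chi+\tfrac32Q_1,\qquad 3S_2\le\tfrac12\chi+\tfrac32Q_1 .
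\]
Now \eqref{eq:D} and \eqref{eq:P}, followed by \eqref{eq:resolvent} with $f=\chi$ and $b\ge1$, give
\begin{align*}
P_2-Q_2&\le K_2(S_1-Q_1)\le\tfrac14K_2(\chi+2Q_1)\le\tfrac14Q_1,\\
P_3-Q_3&\le K_3\left(\tfrac34Q_1+3S_2\right)\le\tfrac12K_3(\chi+5Q_1)\le\tfrac12Q_1 .
\end{align*}
This proves \eqref{eq:claim}.

\smallskip

\emph{Conclusion.} Let $\Delta=\PP(T)-\PP(T_D)$ if $\cU_1=\cC_1$, and otherwise let $\Delta=\PP(T)-\frac12\left(\PP(T_D)+\PP(T_E)\right)$. By \eqref{eq:oneseq}, the conditional contribution of $\rho$ to $\Delta$ is
\[
\frac1{R_N}\sum_{z\ge1} m_z(\lambda_\cA)\left(P_z(0)-Q_z(0)\right).
\]
Write $g_z=g_{\infty,z}(5/4)$. By \eqref{eq:claim} and Lemma \ref{lem:compare}, this contribution is at most $m_1(\lambda_\cA)Q_1(0)/(R_Ng_1)$ times
\[
-g_1+\tfrac14g_2+\tfrac12g_3+\sum_{z\ge4}g_z\;=\;1-2g_1-\tfrac34g_2-\tfrac12g_3 .
\]
From the Appendix, $g_1>0.254$, $g_2>0.529$ and $g_3>0.197$, so this number is less than $-0.003$. By \eqref{eq:eta}, $Q_1(0)>0$ whenever $T_D$ has positive conditional probability. Hence $\Delta<0$, and \eqref{eq:goal} follows.
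\end{proof}

\begin{cor}\label{cor:mode}
Every most probable gene tree displays all species tree clades whose edges have length at least $5/4$.
\end{cor}

\begin{rem}
Since edges of length 0 are allowed, Corollary \ref{cor:mode} applies to non-binary species trees. Through the extended species trees of \cite{ADR11}, it also applies when several individuals are sampled per species. In particular, a species whose pendant edge has length at least $5/4$ is monophyletic on every most probable gene tree, whatever the sample sizes.
\end{rem}

\begin{rem}
The constant in Theorem \ref{thm:local} cannot be taken below $\theta$. In the examples of Theorem \ref{thm:sharp}, the only tree displaying $\cA$ and all species clades on $T$ is $\psi$, which is less probable than $T$. The best constant therefore lies in $[\theta,5/4]$. We have not determined it.
\end{rem}

\section{Greedy consensus}\label{sec:greedy}

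The \emph{greedy consensus tree} of $\sigma$ is built by considering subsets of $\cX$ in decreasing order of clade probability, and keeping each one that is compatible with those already kept. Edge lengths for which the result differs from $\psi$ form the \emph{too-greedy zone} \cite{DDBR}.

A bound for a single edge is much easier to obtain here. We sharpen the rooted triple argument of \cite[Theorem 3]{ADR11}, and combine it with the lower bound $g_{k,1}$ on the probability of a true clade, which is also used in \cite{UWR,McN}.

\begin{prop}\label{prop:greedy}
Let $\cA$ be a non-trivial clade on $\psi$ with $\lambda_\cA\ge\theta$. Then $\PP(\cA)>\PP(\cC)$ for every $\cC$ incompatible with $\cA$. Hence $\cA$ is on the greedy consensus tree, whatever the other edge lengths.
\end{prop}

\begin{proof}
Let $X=\exp(-\lambda_\cA)<0.4026$. Condition on the history below the edge of $\cA$, and let $N$ lineages enter that edge. The conditional probability of $\cA$ is at least $g_{N,1}(\lambda_\cA)$.

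Give one color to the taxa of $\cA\cap\cC$ and another to those of $\cA\sm\cC$, and choose $c\in\cC\sm\cA$. If $\cC$ is a clade on the gene tree, then no lineage leaving the edge carries both colors. We may therefore assume that $N\ge2$ and each entering lineage has a single color. For $a\in\cA\cap\cC$ and $a'\in\cA\sm\cC$, the gene tree must also display $((a,c),a')$. Given that $a$ and $a'$ leave the edge in different lineages, this triple has probability at most $1/3$.

If $N=2$, the conditional probability of $\cC$ is thus at most $X/3<1-X=g_{2,1}(\lambda_\cA)$. If $N\ge3$, choose two entering lineages of one color and one of the other. The last of these must coalesce with neither of the first two on the edge, which has probability $g_{3,3}+g_{3,2}/3=(X+X^3)/2$. The conditional probability of $\cC$ is then at most $(X+X^3)/6<0.079$. On the other hand, $g_{N,1}(\lambda_\cA)\ge g_{\infty,1}(\theta)>0.088$, by the Appendix.
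\end{proof}

Thus neither the anomaly zone nor the too-greedy zone contains a tree whose internal edges all have length at least $\theta$. For rooted trees on four taxa, and for the unrooted analogs on five, the too-greedy zone is contained in the anomaly zone. Allman, Degnan and Rhodes \cite[Section 3]{ADR18} asked whether this continues to hold for larger trees. It fails with one more taxon.

\begin{prop}\label{prop:zones}
Let $\sigma=((((a,b){:}\log4,\,c){:}y,\,d){:}z,\,e)$, with $Y=e^{-y}$ and $z=11Y/180$. For all sufficiently large $y$, the matching gene tree is the unique most probable gene tree, but the greedy consensus tree is not $\psi$.
\end{prop}

\begin{proof}
Let $T_1=(((a,b),c),(d,e))$ and $T_2=((((a,b),c),e),d)$. As $Y\to0$, the probabilities of $\psi,T_1,T_2$ tend to $5/18$, and those of all other gene trees have limits at most $1/36$. The probabilities of the clades $abc$ and $ab$ tend to $1$ and $5/6$. Those of $abcd$, $de$ and $abce$ tend to $1/3$, and those of all other non-trivial clades have limits at most $1/12$. So it suffices to show that $\psi$ is more probable than $T_1$ and $T_2$, while $\PP(abcd)<\PP(de)$.

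A single lineage leaves the edge of $abc$ with probability $1-O(Y)$, and it does so carrying the subtree $((a,b),c)$ with probability $5/6+O(Y)$. Given a single lineage, the probability that it joins $d$ first exceeds that of each alternative by $1-e^{-z}=z+O(Y^2)$.

Two lineages leave that edge with probability $\frac98Y+O(Y^3)$, and the two lineages $ab$ and $c$ do so with probability $\frac78Y+O(Y^3)$. Three leave with probability $O(Y^3)$. Given two, four lineages reach the root with probability $1-O(Y)$. Among four lineages in the root population, a specified caterpillar has probability $1/18$ and a specified balanced tree $1/9$. A specified 3-clade has probability $1/6$ and a specified 2-clade $2/9$. Therefore, up to terms of order $Y^2$,
\begin{align*}
\PP(\psi)-\PP(T_1)&=\tfrac56z-\tfrac78\cdot\tfrac1{18}Y=Y/432,\\
\PP(\psi)-\PP(T_2)&=\tfrac56z=11Y/216,\\
\PP(abcd)-\PP(de)&=z-\tfrac98\cdot\tfrac1{18}Y=-Y/720. \qedhere
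\end{align*}
\end{proof}

\begin{rem}
Attach an outgroup above this tree. As the new internal edge becomes long, the probabilities of unrooted gene trees and splits on six taxa converge to those of rooted gene trees and clades on five. The strict inequalities persist, so the containment also fails for unrooted gene trees and greedy split consensus.
\end{rem}

\section{Discussion}

Adding taxa enlarges the range of edge lengths at which anomalies occur, but only up to a finite limit. The threshold for an edge depends on the number of taxa below it, not on the size of the whole tree, and it never reaches $0.91$ coalescent units. Short edges also cannot cause the most probable gene tree to lose a distant or adjacent long one. By Corollary \ref{cor:mode}, a search for that tree may be restricted to resolutions of the species tree with all edges shorter than $5/4$ contracted.

The sense in which Theorem \ref{thm:sharp} is sharp should be kept in mind. In the extremal examples, the omitted edge lies above a rapid radiation. If all edges are required to be long, fewer lineages enter each one, so we do not expect the constant in Corollary \ref{cor:uniform} to be optimal. The exact supremum of the sequence $0.157,0.193,\dots$ is still unknown. We conjecture that Theorem \ref{thm:local} holds with $\theta$ in place of $5/4$, and we have made no attempt to optimize Proposition \ref{prop:greedy}.

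Our bounds concern rooted gene trees and their exact probabilities. Unrooted gene trees have their own anomaly zone \cite{D13}. Extending the bounds to it would require handling rootings that fall inside the rearranged subtree, which our argument does not do. Finally, consistency does not make the most frequent gene tree a practical estimator on many taxa, since very many loci may be needed before any topology is seen twice. The practical use of these results is rather in interpreting discordance. If a topology is more probable than the species tree while contradicting only edges longer than $0.91$, then incomplete lineage sorting on that species tree cannot be the whole explanation.

\appendix

\section{Formulas and numerical values}

With $X=e^{-t}$, the formula of \cite{Tav} can be written
\begin{equation}\label{eq:tavare}
g_{k,i}(t)=\sum_{m=i}^k\alpha_{k,m}X^{\binom m2}\,\frac{2m-1}{(m-1)!}\,(-1)^{m-i}\binom{m-1}{i-1}\frac{(i+m-2)!}{i!},
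\end{equation}
where $\alpha_{k,m}=\prod_{l=1}^{m-1}\frac{k-l}{k+l}$ and $\alpha_{\infty,m}=1$. From it we obtain
\begin{equation}\label{eq:closed}
F_k(t)=-1+3\alpha_{k,2}X+\sum_{m=3}^k(-1)^m\,\frac{4(2m-1)}{m(m-1)}\,\alpha_{k,m}X^{\binom m2}.
\end{equation}
The terms with $m=1,2$ are immediate. For $m\ge3$, the coefficient of $\alpha_{k,m}X^{\binom m2}$ in $F_k$ is $(2m-1)/(m-1)!$ times the $(m-1)$st forward difference, at $i=1$, of
\[
\frac{(i+m-2)!}{i!}\left(\frac6{i+1}-\frac4i\right).
\]
This function is a polynomial in $i$ of degree at most $m-3$, minus $4(m-2)!/i$. The difference of the polynomial is zero and that of $1/i$ is $(-1)^{m-1}/m$, which gives Eq.~\eqref{eq:closed} and hence Table \ref{T:theta}.

At the values of $X$ used below, each series alternates, with terms decreasing in absolute value from the second one on. Consecutive partial sums therefore bound its value. The series
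\[
F_\infty=-1+3X-\tfrac{10}3X^3+\tfrac73X^6-\tfrac95X^{10}+\tfrac{22}{15}X^{15}-\cdots
\]
is less than $-10^{-5}$ at $X=0.40258$, and greater than $10^{-5}$ at $X=0.40260$. Thus $e^{-\theta}$ lies between these values, and $0.9098<\theta<0.9099$.

Similarly, Eq.~\eqref{eq:tavare} gives
\begin{align*}
g_{\infty,1}&\ge1-3X+5X^3-7X^6,\\
g_{\infty,2}&\ge3X-15X^3+42X^6-90X^{10},\\
g_{\infty,3}&\ge10X^3-70X^6+270X^{10}-770X^{15}.
\end{align*}
At $X=e^{-5/4}=0.286504\ldots$, the right sides are $0.2542\ldots$, $0.5296\ldots$ and $0.1974\ldots$, as used in Theorem \ref{thm:local}. At $X=0.4026$ the first is $0.0886\ldots$. Since $g_{\infty,1}$ increases with $t$, this gives the bound $g_{\infty,1}(\theta)>0.088$ used in Proposition \ref{prop:greedy}.

\end{document}
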